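# Large relative fluctuation guarantees learnability in deep scrambling circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Zhu and Wang proposed the relative fluctuation (RF) of a training landscape as a predictor of learnability. We prove a version of this criterion for deep circuits of Pauli rotations with independent angles that scramble Pauli strings within polynomially many gates. Our version uses the plain parameter count and loses polynomial factors in the number of qubits $N$. For universal circuits, once RF exceeds $\mathrm{poly}(N,1/\eta)$, gradient flow from a random initial point comes within $\eta$ of the ground energy with high probability. This holds for every normalized Hamiltonian, with no gap assumption. In particular, the fully trained brickwall ansatz is trainable with $2^N\mathrm{poly}(N,1/\eta)$ parameters, which is optimal in the worst case up to the polynomial. For sufficiently deep, locally universal layered circuits and Hamiltonians with polynomially many terms, one gradient step gains an energy of order $\min(1,\mathrm{RF})$, up to polynomial factors. For most Hamiltonians with the same spectrum, no choice of parameters does substantially better. For matchgate circuits and quadratic Hamiltonians, the same criterion guarantees that perturbed gradient descent succeeds at polynomial size. The main tool is a restricted isometry theorem for dependent measurements that uses only second moments.

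## 1 Introduction

The variance of the cost function is the standard diagnostic for a quantum neural network. It is usually read in one direction: an exponentially small variance signals a barren plateau [2]. Zhang, Zhu and Wang [1] argued that it says much more. They multiplied the standard deviation of the normalized cost by the square root of twice the effective parameter count, and observed that training tends to succeed when this relative fluctuation exceeds one. In their diagrams, deep brickwall circuits and free-fermion circuits become learnable near the same line, although their variances differ exponentially. The criterion was obtained heuristically. It is not evident that an average over random parameters can control a trajectory that ends at a highly atypical point.

Existing theories of overparametrization do not settle this. Larocca et al. [3] identify the transition with saturation of the quantum Fisher rank, which does not by itself imply convergence. Anschuetz [4,5] derives transitions in the distribution of local minima from Wishart descriptions of the landscape. Wiedmann et al. [6] prove convergence under a local surjectivity hypothesis.

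The closest result is due to You, Chakrabarti and Wu [7]. They prove that gradient flow converges when a frozen Haar-random unitary separates every two trained gates. Their parameter count is a high power of the Hilbert space dimension and grows with the inverse spectral gap. They ask whether it is tight, and an improvement for the same frozen model is reported in Ref. [8]. Simulations of ordinary circuits place the transition near $2^{N+1}$ parameters [9]. To our knowledge, convergence at this scale has not been proved for a fixed local ansatz with all its gates trained.

In this work, we show that second moments do control training in deep circuits. The only randomness is the initialization, and the hypothesis on the circuit concerns the Markov chain that Clifford sampling runs. A sufficiently large RF then forces the output state to follow approximate imaginary-time evolution throughout a ball that contains the training trajectory.

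The main obstacle is that the tangent directions of an actual circuit are strongly dependent. We handle this by extending the restricted isometry property of independent Pauli measurements [10,11] to adapted sequences. The proof combines online learning of quantum states [12] with the ghost-sample method for martingales [13].

## 2 Basic setup

Let $N\ge3$ and $d=2^N$. The ansatz and the cost are

$$
\psi(\theta)=U(\theta)|0\rangle,\qquad U(\theta)=e^{-i\theta_MP_M/2}\cdots e^{-i\theta_1P_1/2},\qquad C(\theta)=\langle\psi|H|\psi\rangle .
$$

The $P_\mu$ are fixed Pauli strings. The angles are separate parameters, initialized independently and uniformly in $[0,2\pi)$. Fixed Clifford gates can be commuted to the output and absorbed into $H$.

The generators belong to a set $\mathcal O$ of one of two types. The table gives the fraction $p$ of diagonal strings in $\mathcal O$ and a constant $\nu$ used below.

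| Type | $\mathcal O$ | $p$ | $\nu$ |
|---|---|---|---|
| Universal | all nonidentity Pauli strings | $1/(d+1)$ | $d/(4d-4)$ |
| Matchgate | Jordan–Wigner bilinears $i\gamma_a\gamma_b$, $a<b$ | $1/(2N-1)$ | $1/N$ |

We take $H=\sum_{Q\in\mathcal O}\lambda_QQ$ with operator norm $\|H\|=1$. Let $\mathsf G$ be the group generated by rotations about $\mathcal O$, and let $E_0$ be the minimum energy on $\mathsf G|0\rangle$. This is the ground energy, taken in the even-parity sector for matchgates.

Under Clifford sampling, a Pauli string moves backward through the circuit by a simple rule. At each generator that anticommutes with it, it is multiplied by that generator with probability $1/2$. We call $\ell\le M$ a **scrambling length** if every run of $\ell$ consecutive gates takes each string in $\mathcal O$ to each string in $\mathcal O$ with probability between $1/(2|\mathcal O|)$ and $2/|\mathcal O|$.

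A *layered* circuit repeats one layer of $\mathrm{poly}(N)$ rotations. It is *locally universal* if, for each pair of neighbours on a line, the generators supported on that pair generate $\mathfrak{su}(4)$. The brickwall of Cartan blocks in Ref. [1] is an example. These circuits have $\ell=\mathrm{poly}(N)$. So do layered matchgate circuits containing all $Z_j$ and $X_jX_{j+1}$ (Lemma S2).

We define RF by

$$
\tilde\sigma=\sqrt{2M\operatorname{Var}_\theta C}.
$$

This differs from the definition in Ref. [1] in two ways. We normalize $H$ by its operator norm. We also use the plain count $M$, as in the $\sigma$–$M$ diagrams there, because the Fisher rank stops growing at the transition. Appendix A shows that

$$
Mp\,\|\lambda\|_2^2\le\tilde\sigma^2\le4Mp\,\|\lambda\|_2^2\le4Mp. \tag{1}
$$

The symbols $O(\cdot)$ and $\lesssim$ hide absolute constants. The letter $c$ denotes a small positive absolute constant that may change between uses.

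## 3 Relative fluctuation and learnability

### 3.1 Convergence at large fluctuation

**Theorem 1.** *There is an absolute constant $a$ with the following property. Consider a universal circuit with scrambling length $\ell$, let $0<\eta\le1$, and suppose that*

$$
\tilde\sigma\ge(\ell N/\eta)^a. \tag{2}
$$

*With probability at least $1-2^{1-N}$ over the initialization, the gradient flow $\dot\theta=-\nabla C$ reaches $C\le E_0+\eta$ by time $O(\log M/(\eta\tilde\sigma^2))$. If the gap above $E_0$ is at least $2\eta$, then on the same event $C$ converges exponentially to $E_0$. These statements also hold with $\tilde\sigma$ replaced by $2\sqrt{Mp}$.*

Thus $2^N\mathrm{poly}(N,1/\eta)$ parameters suffice for every locally universal layered circuit and every Hamiltonian. The proof is in Appendix C. It rests on a geometric statement that does not involve $H$.

Put $\rho=\sqrt{Mp}$ and use coordinates $\theta=\theta^0+u/\rho$ around a uniformly random point $\theta^0$. Let $\Pi=1-|\psi\rangle\langle\psi|$. Let $\mathcal T_\psi$ be the complex span of $\{\Pi Q\psi:Q\in\mathcal O\}$, with the real inner product $\operatorname{Re}\langle\cdot|\cdot\rangle$. The Jacobian $J=\Pi D_u\psi$ maps $\mathbb R^M$ to $\mathcal T_\psi$.

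**Theorem 2.** *Consider a circuit of either type with scrambling length $\ell$. Let $0<\kappa\le1/4$, and suppose that*

$$
R:=\frac{c\,\kappa^{7/2}\rho}{\sqrt{\ell N}\,\log^2M}\ge1 .
$$

*With probability at least $1-2^{-N}$ over $\theta^0$, every $|u|\le R$ satisfies*

$$
\|D_u^k\psi\|=O(1)\quad(k=1,2,3),\qquad \|JJ^T-\nu/2\|=O(\kappa).
$$

The proof is in Appendix B. By Eq. (1), RF measures the radius of a ball in which all state directions are almost equally accessible. Inside this ball, gradient flow approximates imaginary-time evolution at rate $\nu Mp$. This is the limiting dynamics found in Ref. [7] for frozen Haar layers.

### 3.2 Learnability at small fluctuation

When Eq. (2) fails, RF still sets the energy scale of training.

**Theorem 3.** *For every $b$ there is $a_b$ such that the following holds for large $N$. Consider a locally universal layered circuit with at most $N^b$ rotations per layer and $N^{a_b}\le M\le4^N$. Suppose that $\|\lambda\|_2^2\ge N^{-b}$, as holds when $H$ has at most $N^b$ Pauli terms.*

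*(i) One gradient step with a deterministic learning rate, applied to all but the last $\mathrm{poly}(N)$ angles, reaches*

$$
C\le-N^{-a_b}\min(1,\tilde\sigma)
$$

*with probability at least $1-1/N$.*

*(ii) Replace $H$ by $V^\dagger HV$ with $V$ Haar random. With probability at least $1-2^{-N}$,*

$$
\min_\theta C\ge-N^{a_b}\min(1,\tilde\sigma).
$$

Conjugation preserves $\|\lambda\|_2$, so it changes RF by at most a factor of two. RF therefore determines, up to polynomial factors, the energy that training can guarantee over all Hamiltonians with a given spectrum. The proof of (ii) also shows that a constant energy gain requires $M\gtrsim2^N/N$ in the worst case.

### 3.3 Polynomial overparametrization

The same condition applies to free fermions, where $1/p$ is linear in $N$. Perturbed gradient descent is the iteration $\theta\leftarrow\theta-\tau(\nabla C+\xi)$ with fresh isotropic Gaussian noise $\xi$.

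**Theorem 4.** *Consider a matchgate circuit with scrambling length $\ell$, and let $0<\eta\le1$. Suppose that Eq. (2) holds, for a suitable absolute constant $a$, with either $\tilde\sigma$ or $2\sqrt{Mp}$ on the left. For a suitable learning rate and noise level, perturbed gradient descent visits a point with $C\le E_0+\eta$ within $\mathrm{poly}(N,\log M,1/\eta)$ steps, with probability $1-O(2^{-N})$.*

This covers the open transverse-field Ising chain and its Hamiltonian variational ansatz with untied angles, at polynomial depth.

## 4 Discussion

The second-moment scrambling that produces barren plateaus also guarantees convergence, once the parameter count exceeds the inverse variance by a polynomial factor. This explains why one line in the $\sigma$–$M$ diagram can describe both universal and free-fermion circuits.

The results have limits. They do not locate the transition at the numerical value $\tilde\sigma=1$, and they do not cover shallow circuits or tied angles. Universal circuits still need exponentially many parameters. Theorem 3(ii) concerns most Hamiltonians with a given spectrum, so we do not prove that small RF prevents training for each individual Hamiltonian.

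## Appendix A. Preliminaries

For Hermitian $A$, define

$$
q(A)=\frac1{|\mathcal O|}\sum_{Q\in\mathcal O}\operatorname{tr}(QA)^2 .
$$

The group $\mathsf G$ acts orthogonally on the span of $\mathcal O$, so $q$ is invariant under conjugation by $\mathsf G$.

Let $W$ be a run of consecutive gates, and expand $W^\dagger QW$ in Pauli paths. Two distinct paths carry a cosine and a sine of the same angle where they first separate. They are therefore orthogonal, and

$$
\mathbb E\operatorname{tr}(W^\dagger QWA)^2=\sum_{Q'}\Pr[Q\to Q']\operatorname{tr}(Q'A)^2. \tag{A1}
$$

The transition matrix of $\ell$ gates is the average of the uniform matrix and a doubly stochastic matrix with entries at most $3/|\mathcal O|$. Multiplying $j$ such matrices shows that, for $j\ell$ gates, Eq. (A1) equals $q(A)$ up to relative error $2^{1-j}$.

To obtain Eq. (1), shift $\theta_\mu$ by $\pi$ and reverse the later angles whose generators anticommute with $P_\mu$. This preserves the uniform distribution and sends $\psi$ to $P_\mu\psi$, up to phase. By scrambling, products of the generators include all of $\mathcal O$. Hence each $Q\in\mathcal O$ anticommutes with some generator, as does each product of two distinct members of $\mathcal O$.

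The variables $\langle Q\rangle$ are thus centred and uncorrelated. By Eq. (A1), each has second moment in $[p/2,2p]$. Since $\|\lambda\|_2\le\|H\|$, Eq. (1) follows.

**Lemma S1.** *Let $\psi\in\mathsf G|0\rangle$, $E=\langle\psi|H|\psi\rangle$ and $\Delta=\|(H-E)\psi\|$.*

*(a) Every Hermitian $A$ satisfies $q(A)\le p\|A\|_1^2$.*

*(b) For a unit vector $\phi\in\mathcal T_\psi$, the matrix $A=(|\psi\rangle\langle\phi|-|\phi\rangle\langle\psi|)/2i$ has $\|A\|_1=1$ and $q(A)=2\nu p$.*

*(c) In the matchgate case, suppose that $E\ge E_0+\eta$ and $\Delta\le\eta/(4N)$. Then some unit $\phi\in\mathcal T_\psi$ has $\langle\phi|H-E|\phi\rangle\le-\eta/N$.*

**Proof.** Since $\sqrt q$ is a seminorm, it suffices to check (a) on pure states. In the universal case, $\sum_Q\langle Q\rangle^2=d-1$. In the matchgate case the sum is at most $N$, because the Majorana covariance matrix has norm at most one.

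For (b) and (c), invariance lets us take $\psi=|0\rangle$. The nonzero eigenvalues of $A$ are $\pm1/2$. In the universal case, Parseval's identity gives $q(A)=d/(2d^2-2)$. In the matchgate case, $\mathcal T_\psi$ is the two-particle space. For each pair $j<k$, two bilinears send $|0\rangle$ to $\pm|jk\rangle$ and two send it to $\pm i|jk\rangle$. Hence $q(A)=2/|\mathcal O|$. Both values equal $2\nu p$.

For (c), write $H-E=H_1+H_2+H_2^\dagger$ in normal order. Here $H_1$ conserves particle number, and $H_2=\sum_{j<k}b_{jk}a_j^\dagger a_k^\dagger$ with $\sum|b_{jk}|^2=\Delta^2$. Thus $\|H_2\|\le N\Delta$, so $H_1$ has an even-sector eigenvalue at most $-\eta/2$. That eigenvalue is a sum of at most $N/2$ two-particle eigenvalues. One of them is at most $-\eta/N$, and we take $\phi$ to be its eigenvector. ∎

**Lemma S2.** *The layered circuits described in Section 2 have $\ell=\mathrm{poly}(N)$. In the locally universal case, $\mathrm{poly}(N,t)\log(1/\delta)$ layers reproduce the Haar average of $U^{\otimes t}\otimes\bar U^{\otimes t}$ to error $\delta$ in operator norm.*

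**Proof.** Averaging the angle of a generator $P$ acts as an orthogonal projector $\Pi_P$. Let $f=f_0,f_1,\dots,f_m$ be the successive projections of a vector through a layer of $m$ gates. Then

$$
\|f\|^2-\|f_m\|^2=\sum_i\|f_i-f_{i-1}\|^2\ge\frac1m\max_P\|f-\Pi_Pf\|^2. \tag{A2}
$$

It suffices to bound the maximum below by an inverse polynomial when $f$ is a unit vector orthogonal to the invariant vectors.

In the locally universal case, each Pauli string on a neighbouring pair $e$ is conjugate to a generator through $O(1)$ rotations by $\pi/2$. By the Cartan decomposition, every gate on $e$ is then a product of $O(1)$ rotations about generators. Its Haar projector therefore obeys $\|f-\Pi_ef\|\lesssim\max_P\|f-\Pi_Pf\|$. Brandão, Harrow and Horodecki [14] prove that $\sum_e\|f-\Pi_ef\|^2\ge c\,t^{-O(1)}$. This gives the design statement. Taking $t=2$ and $\delta=d^{-3}$ gives the scrambling length.

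For matchgates, work with functions on $\mathcal O$. For the generators $Z_j$ and $X_jX_{j+1}$, we have $\Pi_P=(1+s_P)/2$, where $s_P$ swaps adjacent Majorana labels. Every permutation is a product of at most $2N^2$ such swaps, and the average of a centred $f$ over all permutations vanishes. Hence $\|f\|\le4N^2\max_P\|f-\Pi_Pf\|$. ∎

## Appendix B. The isometry theorem and its proof

### B.1 Restricted isometry for dependent measurements

**Lemma S3.** *Let $G_1,\dots,G_n$, with $n\ge2$, be Hermitian $d\times d$ matrices of norm at most one, adapted to a filtration $(\mathcal F_t)$. Define the quadratic forms*

$$
S(A)=\sum_t\operatorname{tr}(G_tA)^2,\qquad \bar S(A)=\sum_t\mathbb E\big[\operatorname{tr}(G_tA)^2\mid\mathcal F_{t-1}\big].
$$

*Let $0<\kappa\le1/4$. With probability at least $1-\delta$, all Hermitian $A$ with $\|A\|_1\le1$ satisfy*

$$
|S(A)-\bar S(A)|\lesssim\kappa\bar S(A)+\Gamma_0,\qquad \Gamma_0=\kappa^{-3}\big(\log(2d)\log^2n+\log(1/\delta)\big).
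$$

**Proof.** *Step 1: an online learner.* We use a version of the matrix multiplicative weights learner of Ref. [12]. Fix $0<\epsilon\le1$. The learner stores a Hermitian matrix $B$, initially zero, and guesses $A_B=\sinh B/\operatorname{tr}\cosh B$. If $s\operatorname{tr}G(A-A_B)>\epsilon$ for a sign $s$, it adds $D=\epsilon sG/2$ to $B$.

The Golden–Thompson inequality and $e^{\pm D}\preceq1\pm D+\|D\|^2$ give

$$
\operatorname{tr}\cosh(B+D)\le\operatorname{tr}\cosh B\,\big(1+\operatorname{tr}(A_BD)+\epsilon^2/4\big).
$$

So each update lowers $\log\operatorname{tr}\cosh B-\operatorname{tr}(AB)$ by at least $\epsilon^2/4$. This potential starts at $\log d$ and is never below $-\log2$. There are therefore at most $k=4\epsilon^{-2}\log(2d)$ updates.

*Step 2: a ghost sample.* Given $\mathcal F_n$, draw the $G'_t$ independently, each from the conditional law of $G_t$ given $\mathcal F_{t-1}$. Given the past of both sequences, $G_t$ and $G'_t$ are independent and identically distributed. Put

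$$
m(\tau)=\#\{t:|\operatorname{tr}G_tA|>\tau\},
$$

and define $m'$ and $S'$ from the ghost sample in the same way.

Fix $\tau\le1$ and run the learner with $\epsilon=\kappa\tau$. If its guess $A_t$ errs by more than $\epsilon$ on $G_t$ or on $G'_t$, update once with an offending matrix. The run is specified by listing the times, matrix choices and signs of its updates. There are at most $(4n+1)^k$ lists. For a fixed list, $A_t$ depends only on the past and not on $A$.

Let $\xi_t$ indicate the event $|\operatorname{tr}G_tA_t|>\tau-\epsilon$, and define $\xi'_t$ with $G'_t$. For a fixed list, these are conditionally independent Bernoulli variables with the same mean. Hence

$$
(1+\kappa)^{\sum\xi_t}(1-\kappa)^{\sum\xi'_t}
$$

is a supermartingale. By Markov's inequality and a union bound, with probability at least $1-\delta'$ every list satisfies

$$
\sum\xi_t\le(1+O(\kappa))\sum\xi'_t+O\big(\kappa^{-1}(k\log n+\log(1/\delta'))\big).
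$$

For the list produced by $A$, we have $m(\tau)\le k+\sum\xi_t$ and $\sum\xi'_t\le k+m'(\tau-2\epsilon)$. Thus, simultaneously for all $A$,

$$
m(\tau)\le(1+O(\kappa))\,m'((1-2\kappa)\tau)+O\!\left(\frac{\log(2d)\log n}{\kappa^3\tau^2}+\frac{\log(1/\delta')}{\kappa}\right). \tag{B1}
$$

*Step 3: summing over scales.* Apply Eq. (B1), and its version with the two samples exchanged, at the $O(\kappa^{-1}\log n)$ thresholds $(1-\kappa)^j\ge n^{-1/2}/2$. Take $\delta'=c\kappa\delta/\log n$. By monotonicity, the inequalities extend to all $\tau\in[n^{-1/2},1]$, with $1-3\kappa$ in place of $1-2\kappa$.

Now use $S=\int_0^12\tau\,m(\tau)\,d\tau$, and likewise for $S'$. Thresholds below $n^{-1/2}$ contribute at most one. With probability at least $1-\delta/2$, we obtain

$$
|S(A)-S'(A)|\lesssim\kappa S'(A)+\Gamma_0\quad\text{for all }A. \tag{B2}
$$

*Step 4: removing the ghost sample.* Given $\mathcal F_n$ and $A$, the variable $S'(A)$ is a sum of independent terms in $[0,1]$ with total mean $\bar S(A)$. By Chebyshev's inequality, with conditional probability at least $1/2$,

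$$
|S'-\bar S|\le\sqrt{2\bar S}\le\kappa\bar S+1/\kappa .
$$

Suppose the conclusion of the lemma fails with a sufficiently large constant, and choose a violating $A$ from a countable dense set. Then Eq. (B2) fails with conditional probability at least $1/2$. The failure probability of the lemma is therefore at most $\delta$. ∎

We apply the lemma to $G_\mu=U_{<\mu}^\dagger P_\mu U_{<\mu}$, where $U_{<\mu}$ is the product of the first $\mu-1$ gates at $\theta^0$. These matrices satisfy

$$
U(\theta^0+x)=U(\theta^0)V(x),\qquad V(x)=e^{-ix_MG_M/2}\cdots e^{-ix_1G_1/2}.
$$

For an interval $I$ of indices, put $S_I(A)=\sum_{\mu\in I}\operatorname{tr}(G_\mu A)^2$. Split $I$ into residue classes modulo $\ell\lceil\log_2(2/\kappa)\rceil$. Each class is an adapted sequence. By Eq. (A1) and the invariance of $q$, each term after the first in its class has conditional mean within a factor $1\pm\kappa$ of $q(A)$.

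Apply Lemma S3 to every class of every interval with $\delta=2^{-N}M^{-3}$, and rescale $\kappa$ by a constant. With probability at least $1-2^{-N}$, all intervals $I$ and all Hermitian $A$ with $\|A\|_1\le1$ satisfy

$$
\big|S_I(A)-|I|q(A)\big|\le\kappa|I|q(A)+\Gamma,\qquad 1\le\Gamma=O(\kappa^{-4}\ell N\log^2M). \tag{B3}
$$

We work on this event from now on.

### B.2 Ordered products

Put $n=\lceil\Gamma/(\kappa p)\rceil$ and $\Lambda=4np$. Divide the circuit into $K$ consecutive windows with lengths in $[n,2n)$. If $M<n$, use a single window.

By Eq. (B3) and Lemma S1(a), $S_I(A)\le\Lambda$ on every subinterval of a window. Cauchy–Schwarz and trace-norm duality then give

$$
\Big\|\sum_{\mu\in I}x_\mu G_\mu\Big\|\le\sqrt\Lambda\,|x_I|\qquad\text{for real }x. \tag{B4}
$$

Let $V_I$ be the part of $V$ belonging to $I$. Set $h=1+2\lceil\log_2M\rceil$ and $r_0=1/(h\sqrt\Lambda)$.

**Lemma S4.** *For every window $I$ and complex $z$ with $|z|\le r_0$, we have $\|V_I(z)-1\|\le2\sqrt\Lambda\,|z_I|$.*

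**Proof.** We bisect $I$ repeatedly, as in the usual estimate for Young integrals. For a node $B$ of the resulting tree, write

$$
V_B=1+X_B+Y_B,\qquad X_B=-\frac i2\sum_{\mu\in B}z_\mu G_\mu,\qquad \omega_B=\Lambda|z_B|^2 .
$$

Eq. (B4) gives $\|X_B\|\le\sqrt{\omega_B}$. We claim that $\|Y_B\|\le(1+2j)\omega_B$ when $B$ has height $j$. Since $h\sqrt{\omega_B}\le1$, the claim implies $\|V_B-1\|\le2\sqrt{\omega_B}$.

At a leaf, the claim follows from the exponential series. For a node with children $1$ and $2$,

$$
Y_B=Y_1+Y_2+(V_2-1)(V_1-1).
$$

The last term has norm at most $4\sqrt{\omega_1\omega_2}\le2\omega_B$, which completes the induction. ∎

Cauchy's estimates now give, for $|z|\le r_0/2$,

$$
\|DV_I(z)\|\le4\sqrt\Lambda,\qquad \|D^2V_I(z)\|\lesssim\sqrt\Lambda/r_0. \tag{B5}
$$

Each $V_I$ is unitary at real points. So for real $|x|\le r_0/4$ and complex $|w|\le r_0/4$,

$$
\|V(x+w)\|\le\prod_I\big(1+4\sqrt\Lambda|w_I|\big)\le e^{4\sqrt{K\Lambda}\,|w|}. \tag{B6}
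$$

### B.3 Proof of Theorem 2

For small enough $c$, the hypothesis gives $M\ge n$ and $1\le R\le\kappa\rho r_0$. In particular, $K\Lambda\le4\rho^2$. Cauchy's estimates at radius $1/\rho$, applied to Eq. (B6), give the derivative bounds.

Fix a real $x$ with $|x|\le\kappa r_0$ and a unit vector $\phi\in\mathcal T_\psi$. Put $\phi_0=U(\theta^0+x)^\dagger\phi$. Let $\psi_I$ and $\phi_I$ be the images of $|0\rangle$ and $\phi_0$ under the factors of $V(x)$ that precede window $I$. The product rule gives

$$
\operatorname{Re}\langle\phi|D_x\psi[v]\rangle=\sum_I\operatorname{Re}\langle\phi_I|V_I^\dagger\,DV_I[v_I]|\psi_I\rangle .
$$

By Lemma S4 and Eq. (B5), $V_I(x)^\dagger DV_I(x)$ differs from $DV_I(0)$ by $O(\kappa\sqrt\Lambda)$. Up to an error of this Euclidean norm, the coefficient vector of $v_I$ is therefore

$$
\tfrac12\big(\operatorname{tr}G_\mu A_I\big)_{\mu\in I},\qquad A_I=\frac{|\psi_I\rangle\langle\phi_I|-|\phi_I\rangle\langle\psi_I|}{2i}.
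$$

Lemma S1(b) gives $q(A_I)=2\nu p$. By Eq. (B3), the coefficient vector has squared norm $|I|p\,(\nu/2+O(\kappa))$. Summing over windows and dividing by $\rho^2$ yields $|J^T\phi|^2=\nu/2+O(\kappa)$. ∎

## Appendix C. Details on training

Write $f(u)=C(\theta^0+u/\rho)$, with $E=f(u)$ and $\Delta=\|(H-E)\psi\|$. The vector $(H-E)\psi$ lies in $\mathcal T_\psi$, and $D\psi[v]-Jv$ is an imaginary multiple of $\psi$. On the ball of Theorem 2, differentiating $\langle\psi|H-E|\psi\rangle$ with $E$ held fixed gives

$$
\nabla f=2J^T(H-E)\psi,\qquad D^2f[v,v_1]=2\operatorname{Re}\langle Jv|H-E|Jv_1\rangle+O(\Delta|v||v_1|). \tag{C1}
$$

### C.1 Proof of Theorem 1

The initial ground-state overlap is typically much smaller than the error in Theorem 2. A direct comparison with imaginary-time evolution is therefore not enough. We show instead that the unsuccessful initial points lie in an exponentially thin set, in the spirit of the saddle-escape argument of Ref. [15].

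Let $T$ be a large constant multiple of $\eta^{-1}\log M$. Set $L=(4/\eta)^{a_0}$, where the absolute constant $a_0$ is fixed below, and set

$$
\kappa=\frac{c\,\eta^3}{L^2T^4}.
$$

We have $\rho\ge\tilde\sigma/2$ and $\log M\le2\log\rho+2N$. For large $a$, Eq. (2) therefore makes $R$ exceed any required constant multiple of $T$. It also gives $M\ge2^N/\eta$.

Generate the initialization as $\theta^0+u_0/\rho$, with $u_0$ independent and uniform in the ball $\mathcal B$ of radius $c\eta$. This point is uniform on the torus. Fix $\theta^0$ in the event of Theorem 2. Rescaling time by $\nu Mp$ turns gradient flow into $\dot u=-\nu^{-1}\nabla f$. The speed is $O(1)$, so every trajectory from $\mathcal B$ stays in $|u|\le R/2$ up to time $T$.

*Step 1: the state equation.* By Theorem 2 and Eq. (C1), $\dot E\le-\Delta^2$ and

$$
\dot\psi=-(H-E)\psi+\mathcal E(u)\psi+i\varphi\psi,\qquad \mathcal E=|e\rangle\langle\psi|,\quad e=(1-2\nu^{-1}JJ^T)(H-E)\psi,
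$$

where $\varphi$ is real. We have $\|\mathcal E\|\lesssim\kappa$. The derivative bounds give $\|D^2\mathcal E\|\lesssim1$. Taylor's formula with step $\sqrt\kappa$ then gives

$$
\|\mathcal E\|,\ \|D\mathcal E\|\le\epsilon,\qquad \epsilon=O(\sqrt\kappa).
$$

Define

$$
\chi_t=\exp\Big(-\int_0^t(E-E_0+i\varphi)\,ds\Big)\psi_t,\qquad w_t=\|\chi_t\|.
$$

It satisfies

$$
\dot\chi=-(H-E_0)\chi+\mathcal E\chi. \tag{C2}
$$

*Step 2: dependence on the initial point.* Let a prime denote differentiation in $u_0$ along a unit vector, and put $y=w|u'|$. Since $\chi$ is a scalar multiple of $\psi$, we have $w\|Ju'\|\le\|\chi'\|$. Eq. (C1) gives $|\nabla^2f\,u'|\lesssim\|Ju'\|+\Delta|u'|$. Hence, for an absolute constant $a_1$,

$$
\dot y\le\big(a_1\Delta-(E-E_0)\big)y+a_1\|\chi'\| .
$$

Take $a_0=a_1^2/4$. Then

$$
a_1\Delta-(E-E_0)\le\frac{a_0\Delta^2}{E-E_0}\le-a_0\frac d{dt}\log(E-E_0).
$$

While $E-E_0\ge\eta/2$, the integrating factor over any time interval is thus at most $L$. Put $m_t=\sup_{s\le t}\|\chi'_s\|$. Grönwall's inequality gives the first bound below. Duhamel's formula for the derivative of Eq. (C2), together with $H\succeq E_0$, gives the second:

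$$
\sup_{s\le t}y_s\le L(1+a_1Tm_t),\qquad m_t\le O(1)+\epsilon T\Big(m_t+\sup_{s\le t}y_s\Big).
$$

Since $\epsilon LT^2$ is small, it follows that

$$
\|\chi'_t\|\lesssim1,\quad y_t\lesssim LT\qquad\text{whenever }t\le T\text{ and }E_t\ge E_0+\eta/2. \tag{C3}
$$

*Step 3: the unsuccessful set is thin.* If $f(0)<E_0+\eta/2$, all of $\mathcal B$ already has energy at most $E_0+\eta$. Otherwise choose a ground state $\Omega$ with $\langle\Omega|\psi(0)\rangle$ real, and put $\alpha(u)=\operatorname{Re}\langle\Omega|\psi(u)\rangle$.

At $u=0$ we have $\|\Pi\Omega\|^2\ge(E-E_0)/2\ge\eta/4$. Therefore $|\nabla\alpha(0)|=|J^T\Pi\Omega|\gtrsim\sqrt\eta$. Let $v$ be the direction of this gradient. The second derivative bound gives $\partial_v\alpha\gtrsim\sqrt\eta$ throughout $\mathcal B$.

Let $\zeta:\mathbb R\to[0,1]$ be smooth, equal to zero below $E_0+\eta/2$ and to one above $E_0+\eta$, with slope $O(1/\eta)$. Define

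$$
\beta(u_0)=\operatorname{Re}\int_0^T\zeta(E_t)\,\langle\Omega|\mathcal E(u_t)\chi_t\rangle\,dt .
$$

Eq. (C3) gives $|\nabla\beta|\lesssim\epsilon LT^2/\eta$. By our choice of $\kappa$, we still have $\partial_v(\alpha+\beta)\gtrsim\sqrt\eta$ on $\mathcal B$.

Suppose that $E_T>E_0+\eta$. Then $\zeta=1$ along the whole trajectory, and Eq. (C2) gives

$$
|\alpha(u_0)+\beta(u_0)|=|\operatorname{Re}\langle\Omega|\chi_T\rangle|\le e^{-\eta T}.
$$

Each line parallel to $v$ thus meets the unsuccessful set in length $O(e^{-\eta T}/\sqrt\eta)$. The ratio of a central cross-section of $\mathcal B$ to its volume is $O(\sqrt M/\eta)$. The unsuccessful fraction of $\mathcal B$ is at most

$$
O\big(\sqrt M\,\eta^{-3/2}e^{-\eta T}\big)\le2^{-N}.
$$

In the original time variable, $T$ becomes $T/(\nu Mp)$, as required.

*Step 4: the gapped case.* If the gap is at least $2\eta$, then $(H-E_0)(H-E_0-2\eta)\succeq0$. For $E\le E_0+\eta$, this gives $\Delta^2\ge\eta(E-E_0)$. The remaining length of the trajectory is

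$$
\int\frac{dE}{|\nabla f|}\lesssim\int_{E_0}^{E_0+\eta}\frac{dE}{\sqrt{\eta(E-E_0)}}=2 .
$$

The trajectory therefore stays in the ball of Theorem 2, and $\dot E\le-\eta(E-E_0)$ from then on. ∎

### C.2 Proof of Theorem 3

We use concentration on the unitary group [16]. A function that is $L$-Lipschitz in Hilbert–Schmidt norm deviates from its Haar mean by more than $t$ with probability at most $2e^{-cdt^2/L^2}$. Put $\bar s=\sqrt{M/d}$ and $\omega=\min(1,\bar s)$. Eq. (1) gives $\tilde\sigma/2\le\bar s\lesssim N^{b/2}\tilde\sigma$.

*Part (ii).* At fixed $\theta$, the cost has mean zero and is $2$-Lipschitz in $V$. It is also $1$-Lipschitz in each angle. A grid of spacing $1/(M\sqrt d)$ has $e^{O(MN)}$ points. A union bound gives $\max_\theta|C|\lesssim\sqrt N\,\bar s$ with the stated probability. The bound $|C|\le1$ completes this part.

*Part (i).* Let $W$ be the product of the last $\mathrm{poly}(N)$ gates. By Lemma S2, we can make its moments of order $t=2N+2$ match the Haar moments to error $d^{-a_2t}$, for any fixed $a_2$. For large $a_b$, at least $M/2$ gates precede $W$. Fix their initial angles so that Eq. (B3) holds with $\kappa=1/4$.

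Let $F(x)$ be the cost after shifting these earlier angles by $x$, extended holomorphically, and let $g=\nabla F(0)$. Put

$$
\rho_1=\sqrt{K\Lambda}\le\sqrt\Lambda+2\bar s,\qquad r=\min(r_0/4,\,1/\rho_1).
$$

Then $\Lambda=\mathrm{poly}(N)$ and $r\bar s\ge\omega/\mathrm{poly}(N)$. By Eq. (B6), $|F|\le e^8$ on the complex ball of radius $r$, for every $W$.

First let $W$ be exactly Haar random. Concentration and a net of mesh $r/\sqrt d$ give

$$
\|B\|_{L^4}\lesssim\sqrt N\,\omega,\qquad B=\sup_{|z|\le r/2}|F(z)| .
$$

The Haar second moment is

$$
\mathbb E g_\mu^2=\frac{d\,\|\lambda\|_2^2}{2(d^2-1)}\big(1-\langle0|G_\mu|0\rangle^2\big).
$$

By Eq. (B3), $s^2:=\mathbb E|g|^2$ satisfies $N^{-b}\bar s^2\lesssim s^2\le\bar s^2$. By Eq. (B4), $|g|$ is $O(\rho_1)$-Lipschitz in $W$. For large $a_b$ we have $\rho_1/\sqrt d\le s/N^2$. Concentration then gives

$$
\big\||g|\big\|_{L^{4N}}\le2s,\qquad \big\||g|^2-s^2\big\|_{L^2}\lesssim s^2/N^2. \tag{C4}
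$$

Choose the learning rate $\tau=\epsilon r/s$ with $\epsilon\le1/N$. Let $X$ be the degree-$N$ Taylor polynomial of $F$, evaluated at $-\tau g$. Its term of degree $j$ is at most $B(2\tau|g|/r)^j$ in absolute value. Hence

$$
\|X+\tau s^2\|_{L^2}\lesssim d^{-1/2}+\tau s^2/N^2+\sqrt N\,\omega\epsilon^2 .
$$

Here $\tau s^2\ge\epsilon\omega/\mathrm{poly}(N)$, with a polynomial independent of $a_b$. Choose $\epsilon$ to be a small enough inverse polynomial, and then choose $a_b$ large enough. This gives

$$
\|X+\tau s^2\|_{L^2}\lesssim\tau s^2/N^2. \tag{C5}
$$

Now return to the actual distribution of $W$. Both $(X+\tau s^2)^2$ and $(|g|^2-s^2)^2$ are polynomials of degree at most $t$ in the entries of $W^\dagger HW$. Their coefficients have absolute sum $d^{O(t)}$, because $M\le d^2$ and $\tau\le d$. For large $a_2$, the two $L^2$ bounds in Eqs. (C4) and (C5) therefore remain valid.

By Chebyshev's inequality, $X\le-\tau s^2/2$ and $|g|\le2s$ with probability $1-O(N^{-4})$. On this event the Taylor remainder is $O((2\epsilon)^{N+1})=O(1/d)$. Thus $F(-\tau g)\le-\tau s^2/4\le-\omega/\mathrm{poly}(N)$. ∎

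### C.3 Proof of Theorem 4

Apply Theorem 2 with $\kappa=c/N$, so that $JJ^T\succeq1/(4N)$. Consider a point of the ball with $E\ge E_0+\eta$.

If $\Delta\ge c\eta/N^2$, Eq. (C1) gives $|\nabla f|\gtrsim\eta N^{-5/2}$. Otherwise take $\phi$ from Lemma S1(c) and solve $Jv=\phi$ with $|v|^2\le4N$. Eq. (C1) then gives

$$
D^2f[v,v]\le-2\eta/N+O(N\Delta)\le-\eta/N .
$$

In this case the Hessian has an eigenvalue at most $-\eta/(4N^2)$.

We use the following theorem of Jin et al. [15]. Suppose that a function on $\mathbb R^M$ and its first three derivatives are bounded by a constant. Run perturbed gradient descent with learning rate $\tilde\Theta(1)$ and root-mean-square noise norm $\tilde\Theta(\epsilon)$. With probability $1-\delta$, within $\tilde O(\epsilon^{-2})$ steps it visits a point with gradient norm at most $\epsilon$ and Hessian at least $-O(\sqrt\epsilon)$. The tildes hide powers of $\log(M/(\epsilon\delta))$.

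Apply this to $f$ multiplied by a smooth cutoff that equals one for $|u|\le R/2$ and zero for $|u|\ge R$. Take $\epsilon=c\eta^2/N^4$ and $\delta=2^{-N}$. By Gaussian tail bounds, the total distance travelled is at most $\mathrm{poly}(N,\log M,1/\eta)$, except with probability $2^{-N}$. For large $a$, Eq. (2) makes this distance smaller than $R/2$, so the cutoff is never felt. By the two cases above, the point visited has $E<E_0+\eta$. ∎
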